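# THE NESTED DISTANCE BOUND FOR MULTISTAGE STOCHASTIC PROGRAMS: A SHORT PROOF WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pflug and Pichler bounds the difference between the optimal values of two multistage stochastic programs by their nested distance, provided that the common loss is convex in the decisions and uniformly Hölder continuous in the scenario. We prove this theorem, with the same constant, by one induction on the number of stages. Each step rounds the scenario to finitely many values, minimizes over the last decision, and replaces the scenario by a vector of conditional probabilities. No disintegration, vector-valued integration, conditional Jensen inequality or measurable selection is needed.

Convexity is not used either. The feasible set may be any fixed Borel subset of a product of Polish spaces, and the loss need only be Borel in the decisions. The scenarios have finite first moments, as the definition of a nested distribution requires.

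**Key words.** Stochastic Optimization, Nested Distance, Quantitative Stability, Backward Induction

**AMS subject classifications.** 90C15, 90C31, 90C39

## 1. Introduction

Multistage stochastic programs in finance, energy and logistics are usually solved on a scenario tree that stands in for the true process. The resulting error depends on the scenario values and also on the stages at which they become known. The nested distance of Pflug [10] and of Pflug and Pichler [11] accounts for both. By the main theorem of [11], Theorem 6.1, it bounds the change in the optimal value whenever the program is convex and its loss is uniformly Hölder continuous in the scenario.

The proof in [11] couples the two processes and transfers a policy from one to the other by taking its conditional mean; see [12] for the same method in a risk-averse setting. This is quick to outline, but a complete proof has to establish four facts:

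1. The conditional mean of the policy exists.
2. It lies in the feasible set.
3. It is non-anticipative. For this the constraints on the coupling have to be turned around by conditional independence, cf. [4, Lemma 2.2].
4. Jensen's inequality applies, although the convex function itself depends on the conditioning variable.

A second route represents the coupling by independent randomization [3, Section 2]; see also [5]. Beiglböck, Pflügl and Schrott [6] simplify stability proofs by realizing both processes on a common stochastic basis, which rests on a transfer principle for filtered processes.

The proof given here neither averages nor randomizes a policy. Under a feasible coupling, observing one process does not change the forecast of the other. Backward induction uses nothing but these forecasts, so the additional observations cannot lower the expected loss. We round the scenario before every step of the induction. Each forecast is then a point of a finite-dimensional simplex, and each decision rule consists of finitely many choices.

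The underlying principle is classical: it is a form of Blackwell's principle of irrelevant information [8]. The backward recursion for general stochastic programs goes back to Rockafellar and Wets [13] and, without convexity, to Evstigneev [9]. Passing to conditional probabilities is the usual device of Bayesian decision theory, and finite approximation of nested distributions appears, for instance, in [4]. Our contribution is the short, self-contained induction. We claim no priority for the observation that convexity is dispensable, which the randomization methods suggest as well.

Sections 2 and 3 fix the setting. Section 4 states and proves the theorem, and Section 5 compares the proof with the original one. A routine measurability check is placed in the Appendix.

## 2. Definitions and Problem Setting

We keep the notation of [11]. A program consists of the following objects.

- *Stages and information.* The stages are $t\in\mathbf T=\{0,\dots,T\}$. An arbitrary probability space $(\Omega,\mathcal F_T,P)$ carries a filtration $\mathfrak F=(\mathcal F_t)_{t\in\mathbf T}$ with $\mathcal F_0$ trivial. We write $u\lhd\mathcal F_t$ if $u$ is $\mathcal F_t$-measurable, and $x\lhd\mathfrak F$ if $x_t\lhd\mathcal F_t$ for every $t$.

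- *The value process.* The process $\xi\lhd\mathfrak F$ takes values in a product $\Xi$ of separable metric spaces $(\Xi_t,d_t)$, with the metric $d(z,\tilde z)=\sum_t d_t(z_t,\tilde z_t)$. It has a finite first moment, that is, $\mathbb E\,d(\xi,z)<\infty$ for one and hence every $z\in\Xi$.

- *The decisions.* The feasible set $\mathbb X$ is a nonempty Borel subset of a product $\mathbb X_0\times\dots\times\mathbb X_T$ of Polish spaces. A *policy* is a random element $x=(x_0,\dots,x_T)$ of $\mathbb X$. It is *simple* if it takes finitely many values.

- *The loss.* The function $H\colon\Xi\times\mathbb X\to\mathbb R$ is Borel in its second argument.

We write $(\Omega,\mathfrak F,P,\xi)\sim\mathbb P$ for such a structure and its nested distribution, and we work with this realization throughout. The optimal value is

$$v(\mathbb P)=\inf\{\mathbb E_PH(\xi,x):\ x\in\mathbb X,\ x\lhd\mathfrak F\},\tag{2.1}$$

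where the infimum runs over the policies for which the expectation is defined.

**Remark 1.** Separability and the first moment are not additional hypotheses. Nested distributions are defined in [11, Appendix A] by iterating the space of probability measures with finite first moment over Polish spaces, so every realization has both properties.

The decision spaces of [11] are vector spaces whose measurable structure is left implicit. The setting above includes all Borel sets, convex or not, in Euclidean spaces and in separable Banach spaces.

## 3. The Nested Distance

Let $(\Omega,\mathfrak F,P,\xi)\sim\mathbb P$ and $(\tilde\Omega,\tilde{\mathfrak F},\tilde P,\tilde\xi)\sim\tilde{\mathbb P}$ both have values in $\Xi$.

**Definition 3.1** ([11, Definition 5.1]). *A probability measure $\pi$ on $\mathcal F_T\otimes\tilde{\mathcal F}_T$ is feasible if, for every $t\in\mathbf T$,*

$$\pi[A\times\tilde\Omega\mid\mathcal F_t\otimes\tilde{\mathcal F}_t](\omega,\tilde\omega)=P[A\mid\mathcal F_t](\omega)\qquad(A\in\mathcal F_T),\tag{3.1}$$

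$$\pi[\Omega\times B\mid\mathcal F_t\otimes\tilde{\mathcal F}_t](\omega,\tilde\omega)=\tilde P[B\mid\tilde{\mathcal F}_t](\tilde\omega)\qquad(B\in\tilde{\mathcal F}_T).\tag{3.2}$$

*The nested distance of order $r\ge1$ is*

$$\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})=\inf_{\pi\text{ feasible}}\big(\mathbb E_\pi\, d(\xi,\tilde\xi)^r\big)^{1/r}.$$

For $t=0$ the constraints say that $\pi$ has the marginals $P$ and $\tilde P$. Functions on $\Omega$ or on $\tilde\Omega$ are also regarded as functions on the product.

## 4. The Bound for the Optimal Values

The following statement is [11, Theorem 6.1] with its two convexity assumptions removed.

**Theorem 4.1** (Hölder property of the optimal value). *In the setting of Section 2, let $0<\beta\le1$ and suppose that*

$$|H(z,a)-H(\tilde z,a)|\le L_\beta\, d(z,\tilde z)^\beta\qquad(z,\tilde z\in\Xi,\ a\in\mathbb X).\tag{4.1}$$

*Then either $v(\mathbb P)=v(\tilde{\mathbb P})=-\infty$, or both values are finite and*

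$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le L_\beta\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^\beta\qquad\text{for every } r\ge1.\tag{4.2}$$

**Corollary 4.2** (Sharp constant). *If $\Xi$ has at least two points, then for all $\beta$, $r$ and $L_\beta>0$ there are $H$, $\mathbb P$ and $\tilde{\mathbb P}$ for which the two sides of (4.2) are equal and positive.*

The proof takes partial infima of the loss, so it needs a class of measurable functions that is stable under this operation. We use a class of real-valued functions, called *regular*, with the following properties.

> **(M)** Convex combinations of regular functions are regular, and so are partial infima of regular functions that are bounded below. If $f$ is regular and $u$ is a random element of its domain, then $f(u)$ is almost surely equal to a $\sigma(u)$-measurable random variable.

If $\mathbb X$ is a product set and $H$ is continuous in the decisions, read *regular* as *upper semicontinuous*; then (M) is immediate. This covers every real-valued convex loss on a product of Euclidean spaces. In general, read it as *lower semianalytic*. That class contains all Borel functions and satisfies (M), see the Appendix.

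The whole argument lies in the next lemma.

**Lemma 4.3** (Irrelevant information). *Let $\mathfrak A=(\mathcal A_t)_{t\in\mathbf T}$ and $\mathfrak G=(\mathcal G_t)_{t\in\mathbf T}$ be filtrations on a space with probability measure $\pi$, such that $\mathcal A_t\subseteq\mathcal G_t$ for all $t$ and*

$$\pi[A\mid\mathcal G_{t-1}]=\pi[A\mid\mathcal A_{t-1}]\qquad(A\in\mathcal A_t,\ 1\le t\le T).\tag{4.3}$$

*Let $\zeta\lhd\mathcal A_T$ take values in a separable metric space $(Z,\rho)$ and have a finite first moment. Let $\emptyset\ne\mathbb X\subseteq\mathbb X_0\times\dots\times\mathbb X_T$, and let $h\colon Z\times\mathbb X\to\mathbb R$ be such that the functions $h(\cdot,a)$ have a common Lipschitz constant $K$, and each $h(z,\cdot)$ is regular and bounded below. Then every policy $x\lhd\mathfrak G$ satisfies*

$$\inf_{y\lhd\mathfrak A,\ y\text{ simple}}\mathbb E\,h(\zeta,y)\le\mathbb E\,h(\zeta,x).$$

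*Proof.* We use induction on $T$.

*Rounding.* Let $z_1,z_2,\dots$ be dense in $Z$, and let $\zeta_n\lhd\mathcal A_T$ be the first of the points $z_1,\dots,z_n$ nearest to $\zeta$. Then $\rho(\zeta,\zeta_n)\downarrow0$, and $\mathbb E\rho(\zeta,\zeta_n)\to0$ by dominated convergence. Moreover,

$$|h(\zeta,a)-h(\zeta_n,a)|\le K\rho(\zeta,\zeta_n)\qquad\text{for all } a\in\mathbb X.$$

So all expected losses are defined in $(-\infty,\infty]$, and passing from $\zeta$ to $\zeta_n$ changes them by at most $K\,\mathbb E\rho(\zeta,\zeta_n)$. We may therefore assume that $\zeta$ takes finitely many distinct values $z_1,\dots,z_n$.

*The last decision.* Write $a'=(a_0,\dots,a_{T-1})$ and $\mathbb X'=\{a':a\in\mathbb X\}$, and put

$$g(z,a')=\inf\{h(z,a',b):(a',b)\in\mathbb X\}\qquad(a'\in\mathbb X').$$

Let $y'\lhd\mathfrak A$ be a simple policy with values in $\mathbb X'$. The pair $(\zeta,y')$ is $\mathcal A_T$-measurable and takes finitely many values. Choosing an $\varepsilon$-minimizer $b$ for each value extends $y'$ to a simple policy $y\lhd\mathfrak A$ with $h(\zeta,y)\le g(\zeta,y')+\varepsilon$. Since $g(\zeta,x')\le h(\zeta,x)$, it remains to show that

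$$\inf_{y'\lhd\mathfrak A,\ y'\text{ simple}}\mathbb E\,g(\zeta,y')\le\mathbb E\,g(\zeta,x').\tag{4.4}$$

For $T=0$ both $x'$ and $y'$ are the empty tuple, and (4.4) is trivial.

*The earlier decisions.* For $T\ge1$ let $p_i=\pi[\zeta=z_i\mid\mathcal A_{T-1}]$, with versions chosen so that $p=(p_1,\dots,p_n)$ lies in the probability simplex $\Delta$. Define

$$h'(q,a')=\sum_{i=1}^nq_i\,g(z_i,a')\qquad(q\in\Delta,\ a'\in\mathbb X').$$

By (4.3), $p_i$ is also the conditional probability of $\{\zeta=z_i\}$ given $\mathcal G_{T-1}$. Hence every $\mathbb X'$-valued $u\lhd\mathcal G_{T-1}$ satisfies

$$\mathbb E\,g(\zeta,u)=\sum_i\mathbb E\big[\mathbb 1_{\{\zeta=z_i\}}\,g(z_i,u)\big]=\sum_i\mathbb E\big[p_i\,g(z_i,u)\big]=\mathbb E\,h'(p,u).$$

This applies to $u=x'$ and to $u=y'$. Thus (4.4) is the assertion of the lemma for the horizon $T-1$, with $(p,h')$ in place of $(\zeta,h)$.

The hypotheses of the lemma hold for this pair. The vector $p\lhd\mathcal A_{T-1}$ is bounded. Each $h'(q,\cdot)$ is bounded below, and it is regular by (M). Finally, $g$ inherits the Lipschitz constant $K$, and $\sum_i(q_i-\tilde q_i)=0$ for $q,\tilde q\in\Delta$, so

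$$|h'(q,a')-h'(\tilde q,a')|=\Big|\sum_i(q_i-\tilde q_i)\big(g(z_i,a')-g(z_1,a')\big)\Big|\le K\max_i\rho(z_i,z_1)\,\|q-\tilde q\|_1 .$$

This completes the induction. □

*Proof of Theorem 4.1.* Fix $z\in\Xi$ and let $m=\inf_{a\in\mathbb X}H(z,a)$. By (4.1), using constant policies for the upper bound,

$$m-C\le v(\mathbb P)\le m+C,\qquad C=L_\beta\,\mathbb E_Pd(\xi,z)^\beta<\infty,$$

and likewise for $\tilde{\mathbb P}$. If $m=-\infty$, both values are $-\infty$. Otherwise both are finite, and every $H(\tilde z,\cdot)$ is bounded below.

Let $\pi$ be feasible and let $x\lhd\mathfrak F$ be a policy. On $\Omega\times\tilde\Omega$ set

$$\mathcal A_t=\{\Omega\times B:B\in\tilde{\mathcal F}_t\},\qquad\mathcal G_t=\mathcal F_t\otimes\tilde{\mathcal F}_t.$$

The right-hand side of (3.2) is $\mathcal A_t$-measurable, which gives (4.3). We have $x\lhd\mathfrak G$, and the simple policies $y\lhd\mathfrak A$ are admissible for $v(\tilde{\mathbb P})$. Apply Lemma 4.3 with $\zeta=\tilde\xi$, $h=H$ and the metric $\rho=d^\beta$. Together with (4.1) and Hölder's inequality it yields

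$$\begin{aligned}
v(\tilde{\mathbb P})\le\mathbb E_\pi H(\tilde\xi,x)&\le\mathbb E_PH(\xi,x)+L_\beta\,\mathbb E_\pi d(\xi,\tilde\xi)^\beta\\
&\le\mathbb E_PH(\xi,x)+L_\beta\big(\mathbb E_\pi d(\xi,\tilde\xi)^r\big)^{\beta/r}.
\end{aligned}$$

Take the infimum over $x$ and $\pi$. The reverse inequality follows in the same way from (3.1). □

*Proof of Corollary 4.2.* Take constant processes $\xi\equiv z$ and $\tilde\xi\equiv\tilde z\ne z$, and let $H(\cdot,a)=L_\beta\,d(\cdot,\tilde z)^\beta$. This loss satisfies (4.1) because $d^\beta$ is a metric. Both sides of (4.2) equal $L_\beta\,d(z,\tilde z)^\beta$. □

**Remark 2** (Classes of policies). The proof starts from an arbitrary policy and produces simple ones. The theorem therefore remains valid if (2.1) is restricted to any class containing the simple policies, such as the bounded or the integrable ones. It also holds for strongly measurable policies in non-separable Banach spaces: for each $x$, apply the lemma in separable closed subspaces containing its values.

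**Remark 3** (One-sided bound). The inequality $v(\tilde{\mathbb P})\le v(\mathbb P)+L_\beta\,\mathbb E_\pi d(\xi,\tilde\xi)^\beta$ used only (3.2) and the marginals of $\pi$. Such couplings are called causal; for one-sided estimates of this kind see [1, 2].

Corollary 4.2 contains the statement of [11, Corollary 1] that the constant is optimal. The argument given there aims at more, namely equality for every prescribed pair $\mathbb P,\tilde{\mathbb P}$. That stronger reading fails, as the next example shows.

**Example 1.** Let $T=2$ and $\xi_0=\tilde\xi_0=0$, with the usual distance on $\mathbb R$. In each tree the values at stages 1 and 2 are independent fair bits. In the first tree, $\xi_2$ is disclosed at stage 1 exactly when $\xi_1=0$. In the second, $\tilde\xi_2$ is disclosed at stage 1 exactly when $\tilde\xi_1=1$.

Condition a feasible $\pi$ on a pair of nodes at stage 1. Either the first bits differ, or one second bit is known while the other is fair. Hence $\mathsf{dl}_1(\mathbb P,\tilde{\mathbb P})\ge1/2$.

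Now couple the trees so that $\xi_1=\tilde\xi_1$, with equal second bits if $\xi_1=1$ and independent second bits if $\xi_1=0$. This coupling satisfies (3.2) and has expected distance $1/4$. By Remark 3 and symmetry, $|v(\mathbb P)-v(\tilde{\mathbb P})|\le L_1/4$ for every loss that satisfies (4.1) with $\beta=1$ and has finite optimal values.

## 5. Summary and Outlook

The bound follows from one lemma, whose proof uses dominated convergence, finitely many choices of an $\varepsilon$-minimizer, and the conditional probabilities of finitely many events. None of the four facts listed in the Introduction is needed. The new policy is feasible and non-anticipative by construction, and the constraint (3.2) is used exactly as it is written. The only additional input is the measurability property (M), which is immediate for continuous losses on product sets.

*Decision spaces.* Since no decisions are averaged, Theorem 4.1 covers mixed-integer programs that have a fixed feasible set and satisfy (4.1). It also covers convex programs in which averaging breaks down. For instance, the finitely supported sequences form a Borel linear subspace of $\ell^2$, but a decision equal to the $k$-th unit vector with probability $2^{-k}$ has its mean outside this subspace.

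*Limits of the method.* Where averaging applies, it gives a closed formula for the transferred policy, whereas the present construction is recursive. Scenario-dependent feasible sets and risk-averse objectives lie outside [11, Theorem 6.1] and are not treated here.

## Appendix A

We verify (M) for losses that are merely Borel in the decisions, using three standard facts about subsets of Polish spaces [7, Sections 7.6 and 7.7]:

- Borel sets are analytic.
- Countable unions, countable intersections and projections of analytic sets are analytic.
- Analytic sets are measurable for the completion of every Borel probability measure.

A function $f\colon D\to\mathbb R$ on a subset of a Polish space is *lower semianalytic* if all sets $\{a\in D:f(a)<c\}$ are analytic. Its domain is then analytic as well. Every Borel function on a Borel set is lower semianalytic.

The class is stable under nonnegative multiples. It is stable under sums because

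$$\{f_1+f_2<c\}=\bigcup_{s\in\mathbb Q}\big(\{f_1<s\}\cap\{f_2<c-s\}\big).$$

It is stable under real-valued partial infima because $\{a':\inf_bf(a',b)<c\}$ is the projection of $\{f<c\}$.

Finally, let $u$ be a random element of $D$. The function $f$, extended by zero, is measurable for the completion of the law of $u$. It therefore agrees with a Borel function $\bar f$ outside a Borel set of measure zero, and $f(u)=\bar f(u)$ almost surely. □
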